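# Fast rates for P-means of bounded data in two and three dimensions

Claude

*Autonomous unpublished manuscript*

The P-mean of a sample is the intensity, of prescribed total mass, of the Poisson process that minimises the expected squared distance to the sample points. We prove that, for $n$ independent observations from any distribution on a set of diameter one in $\mathbb R^d$, $d\ge2$, its expected excess risk over the best intensity is at most $n^{-2/d}$ times a power of $\log n$. The bound is uniform in the total mass and in any further convex constraints, and no such uniform bound has a better exponent. In the plane this is the parametric rate up to logarithms, while the worst-case rate for $k$-means is $n^{-1/2}$. The results also hold for $k\ge2$ centres drawn independently from a common law.

*Keywords:* P-means, $k$-means, Poisson process, random quantiser, excess risk, Helmholtz equation, steepest descent

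## 1. Introduction

Molchanov and Zuyev (2002) proposed replacing the $k$ centres of the $k$-means problem by a Poisson process and optimising its intensity measure; see also van Lieshout *et al.* (2001). The problem becomes convex, and its solution, the P-mean, can be sought by steepest descent. However, the unknown is now an arbitrary measure, fitted without smoothing, and their planar experiments favour a total mass comparable with the sample size. It is therefore not clear how well the P-mean of a sample serves the population from which the sample was drawn.

For $k$-means this question has been studied in depth. Bartlett *et al.* (1998) showed that for $k\ge3$ and large $n$ every method has worst-case excess risk at least of order $\sqrt{k^{1-4/d}/n}$. For the dependence on $k$ and $d$, see Bucarelli *et al.* (2023) and the preprint *Optimal rates for learning $k$-means* (arXiv:2612.45100). Rates close to $1/n$ are known for individual distributions or under margin conditions (Antos *et al.* 2005, Levrard 2015). Random quantisers have been studied for a known distribution (Cohort 2004, Pronzato and Zhigljavsky 2026), and essentially the same objective is used to fit generative models (Li and Malik 2018).

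Convexity is known to improve statistical rates (Lee *et al.* 1998). For P-means with squared distance, the standard argument based on the entropy of convex functions (Bronshtein 1976) gives, uniformly in the mass, $n^{-2/3}$ in the plane and $n^{-4/7}$ in space. We show that the correct uniform rates are $n^{-1}$ and $n^{-2/3}$, up to logarithms. The only assumption on the distribution is bounded support. Thus in these dimensions the infinite-dimensional problem is statistically easier than the finite-dimensional one it replaces. Each problem is compared here with its own optimum, so the benchmark for a P-mean is the best measure under the same constraints.

The gain comes from the fact that the mass of a ball, as a function of its centre and radius, behaves like a wave in which the radius plays the role of time. Sampling noise acts through thin layers of radii, while the curvature of the objective acts through all smaller radii. Invariance under time shifts prevents one layer from carrying more than its share of the degrees of freedom, wherever the sample points lie.

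Section 2 states the results and Section 3 gives examples. Section 4 reduces the upper bound to a local inequality, which is prepared in Sections 5 and 6 and proved in Section 7. Section 8 proves the lower bound, and Section 9 applies the result to the steepest descent algorithm.

## 2. Random quantisers fitted to a sample

Let $X\subset\mathbb R^d$, $d\ge2$, be compact with diameter at most one, and let $0<\beta\le2$. Write $B_r(y)$ for the closed ball of radius $r$ about $y$, and $\rho(y,Z)$ for the distance from $y$ to a finite configuration $Z$, taken to be 1 if $Z$ is empty.

We treat two models together, using an index $k\in\{2,3,\dots,\infty\}$.

- For $k=\infty$, $\mathbb M_k$ is the family of all finite measures on $X$, and $Z$ is a Poisson process with intensity $\mu\in\mathbb M_k$. Put $\Phi(s)=e^{-s}$.
- For finite $k$, $\mathbb M_k$ consists of the measures of mass $k$, and $Z$ consists of $k$ independent points with law $\mu/k$. Put $\Phi(s)=(1-s/k)^k$.

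In both cases

$$
\ell_\mu(y)=\mathbf E_\mu\,\rho(y,Z)^\beta=\int_0^1\Phi\big(\mu(B_r(y))\big)\,\beta r^{\beta-1}dr,\qquad y\in X. \tag{2.1}
$$

Let $Y_1,\dots,Y_n$, $n\ge3$, be independent with law $P$ on $X$, and let $P_n$ be their empirical measure. Define

$$
f(\mu)=P\ell_\mu=\int\ell_\mu\,dP,\qquad f_n(\mu)=P_n\ell_\mu .
$$

These functionals are convex and weakly continuous. Since $\mathbb M_k$ is separable, the suprema over measures used below are measurable. Estimators are assumed to be measurable.

**Theorem 2.1.** *There is a constant $C$ depending only on $d$ and $\beta$ with the following property. Let $\mathcal C\subset\mathbb M_k$ be a non-empty convex family that does not depend on the sample, and let $\hat\mu\in\mathcal C$ satisfy $f_n(\hat\mu)\le\inf_{\mathcal C}f_n+\tau$ for some $\tau\ge0$. Then, for every $P$,*

$$
\mathbf E f(\hat\mu)-\inf_{\mathcal C}f\le r_n+3\tau,\qquad r_n=Cn^{-\beta/d}(\log n)^C .
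$$

The main content is the case $\beta>d/2$, where $r_n=o(n^{-1/2})$. For $d\ge4$ a uniform law of large numbers suffices, and this case is included for completeness.

**Theorem 2.2.** *Let $X$ be a cube of diameter one. There are $c>0$ and an integer $A$, depending only on $d$ and $\beta$, such that the following holds for $a=2An$ and $k\in\{a,\infty\}$. If $\mathcal C$ is the family of measures of mass $a$, then every estimator $\hat\mu\in\mathcal C$ satisfies*

$$
\sup_P\Big(\mathbf Ef(\hat\mu)-\inf_{\mathcal C}f\Big)\ge c\,n^{-\beta/d}.
$$

**Corollary 2.3.** *In Theorem 2.1, suppose that $\nu$ minimises $f$ on $\mathcal C$. Then*

$$
\mathbf E\,\Big|\inf_{\mathcal C}f_n-f_n(\nu)\Big|\le r_n .
$$

*If $\beta>d/2$, then $\sqrt n\,(\inf_{\mathcal C}f_n-\inf_{\mathcal C}f)$ converges in law to a centred normal variable with variance $\operatorname{Var}\ell_\nu(Y_1)$, whether or not the minimiser is unique.*

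The power of the logarithm has not been optimised. Theorem 2.2 uses a mass proportional to $n$; we do not determine the best exponent for each fixed mass.

## 3. Examples

### 3.1. *P-means*

Take $k=\infty$, $\beta=2$ and $\mathcal C=\{\mu:\mu(X)=a\}$. In the plane the excess risk is at most $C(\log n)^C/n$ for all $a$ and $P$. The lower bound for planar $k$-means quoted above has order $(kn)^{-1/2}$.

One might suspect that the fast rate arises because optimal measures have only a few atoms. This is not the case.

**Proposition 3.1.** *In this example, if $X$ is convex and $P$ is not a point mass, then no minimiser of $f$ has an atom.*

**Proof:** Up to an additive constant, the gradient at a minimiser $\mu$ is

$$
g(x)=\int c_y(|x-y|^2)\,P(dy),\qquad c_y(s)=\int_0^{\min(s,1)}\exp\{-\mu(B_{\sqrt t}(y))\}\,dt .
$$

An atom $x_0$ must minimise $g$ on $X$, since otherwise moving a little of its mass would decrease $f$. Projection onto $X$ shows that $x_0$ also minimises $g$ on $\mathbb R^d$.

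For $y\ne x_0$, the derivative of the concave function $c_y$ drops by some $j_y>0$ at $|x_0-y|^2$. Hence the one-sided derivatives of $g$ at $x_0$ in the directions $v$ and $-v$ add up to $-2\int j_y|\langle x_0-y,v\rangle|P(dy)$. This is negative for some $v$, a contradiction. □

### 3.2. *Constraints*

The family $\mathcal C$ may restrict the support, bound the density, or impose any number of linear constraints, such as a fixed barycentre or a budget with location-dependent prices. None of these affects the constant in Theorem 2.1.

### 3.3. *The best of $k$ independent centres*

For finite $k$, (2.1) is the loss of the best of $k$ independent draws. The restriction $k\ge2$ is necessary. If $k=1$ and only two sites are allowed, the objective is linear. Distributions giving these sites probabilities $\frac12\pm cn^{-1/2}$ cannot be reliably distinguished, and force an excess risk of order $n^{-1/2}$.

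## 4. Reduction to a local inequality

Put $L=\lceil\log n\rceil$. Constants $c,C$ depend only on $d$ and $\beta$ and may change from line to line. We write $x\lesssim y$ for $x\le CL^Cy$. The variables $\sigma_i$ are independent symmetric signs.

Define the non-negative functions

$$
\kappa(s,t)=\Phi(s)+\Phi(t)-2\Phi\Big(\frac{s+t}2\Big),\qquad
\varphi(s,t)=\Phi(s)-\Phi(t)-\Phi'(t)(s-t).
$$

For every $k$, the function $\Phi''$ is non-increasing, $\sqrt\Phi$ is convex, and

$$
\Phi(s)\le e^{-s},\qquad |\Phi'(s)|\le e^{-s/2},\qquad |\Phi'|\le2\Phi''\le2 . \tag{4.1}
$$

**Lemma 4.1.** *Uniformly in $k$:*

(i) *if $s\le N$, where $N\ge1$, then $\varphi(s,t)+|\Phi'(t)|(s-t)^2\le CN^2\kappa(s,t)$;*

(ii) *$\Phi(t)\le4\kappa(s,t)+2\Phi(s)$;*

(iii) *$\sqrt{\varphi(s,t)}$ is 1-Lipschitz in $s$.*

**Proof:** Both $\kappa$ and $\varphi$ are integrals of $\Phi''(u)$ over the interval between $s$ and $t$. The weights are $\min(|u-s|,|u-t|)$ and $|u-s|$ respectively.

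If $s\le t$, monotonicity of $\Phi''$ gives $\varphi\le4\kappa$ and $\kappa\ge\Phi''(t)(s-t)^2/4$. If $t<s\le N$, then $\varphi\le\Phi''(t)(s-t)^2/2$. Moreover, $\Phi''(u)\ge\Phi''(t)/2$ for $t\le u\le t+(s-t)/(2N)$. For $k=\infty$ this follows from $u-t\le1/2$, and for finite $k$ from $(k-u)/(k-t)\ge1-1/(2k)$. Thus $\kappa\ge\Phi''(t)(s-t)^2/(16N^2)$. Together with (4.1), this proves (i).

Convexity of $\sqrt\Phi$ gives $2\kappa\ge(\sqrt{\Phi(s)}-\sqrt{\Phi(t)})^2$, which implies (ii). Finally, $0\le\partial_s^2\varphi\le1$ and $\varphi=\partial_s\varphi=0$ at $s=t$. Hence $(\partial_s\varphi)^2\le2\varphi$, which gives (iii). □

Call a function on $\mathbb R$ *smooth at scale $\delta$* if its $l$th derivative is bounded by $C^{l+1}(l!)^2\delta^{-l}$ for all $l\ge0$. Fix a non-increasing function $\chi$, smooth at scale 1, that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$; this is a standard Gevrey cutoff. Put

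$$
\zeta(r)=\chi(r/40-2)-\chi(r/20-2),\qquad w(r)=\beta r^{\beta-1}\zeta(r).
$$

Then $w$ is non-negative, supported in $[20,80]$ and smooth at scale 1. Let $Q$ be a closed cube centred at the origin with vertices on the unit sphere.

**Proposition 4.2.** *Fix $y_1,\dots,y_m\in Q$ with $1\le m\le n$, a number $R\in[20,80]$ and a finite measure $\nu$ on $\mathbb R^d$. For a finite measure $\mu$ put $F_i(r)=\mu(B_r(y_i))$, $G_i(r)=\nu(B_r(y_i))$ and*

$$
g_i=\int_0^Rw\,\big(\Phi(F_i)-\Phi(G_i)\big)\,dr,\qquad H_i=\int_{10}^R\kappa(F_i,G_i)\,dr .
$$

*For finite $k$, both measures are required to have mass $k$. For any $\theta>0$ depending only on $d$ and $\beta$,*

$$
\mathbf E\sup_\mu\sum_{i=1}^m(\sigma_ig_i-\theta H_i)\lesssim m^{1-2/d}.
$$

**Proof of Theorem 2.1 and Corollary 2.3:** We use the offset symmetrisation of Liang *et al.* (2015). Fix $\nu\in\mathcal C$ with $f(\nu)\le\inf_{\mathcal C}f+\tau'$, and put

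$$
h_\mu=\ell_\mu-\ell_\nu,\qquad H_\mu=\ell_\mu+\ell_\nu-2\ell_{(\mu+\nu)/2}.
$$

Comparison with the midpoint of $\hat\mu$ and $\nu$ gives

$$
PH_{\hat\mu}\le Ph_{\hat\mu}+2\tau',\qquad P_nH_{\hat\mu}\le-P_nh_{\hat\mu}+2\tau .
$$

Therefore

$$
(P-P_n)h_{\hat\mu}\le\sup_{\mu\in\mathbb M_k}\big[2(P-P_n)h_\mu-(P+P_n)H_\mu\big]+2\tau+2\tau'. \tag{4.2}
$$

Replace $P$ by the empirical measure of an independent sample, using Jensen's inequality, and exchange corresponding points of the two samples at random. The expected supremum in (4.2) is then at most

$$
\frac2n\,\sup_{y_1,\dots,y_n\in X}\ \mathbf E\sup_\mu\sum_{i=1}^n\big(2\sigma_ih_\mu(y_i)-H_\mu(y_i)\big). \tag{4.3}
$$

Let $s$ run over the powers of $1/2$ in $[n^{-1/d},1]$. On $(0,1]$, the sum $\sum_s\zeta(r/s)$ lies in $[0,1]$ and equals 1 for $r\ge80n^{-1/d}$. Inserting it into the integral defining $h_\mu$ changes (4.3) by at most $Cn^{-\beta/d}$.

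For each $s$, distribute the points $y_i$ among at most $Cs^{-d}$ translates of $sQ$, and rescale each cube to $Q$. The part of $h_\mu(y_i)$ at scale $s$ becomes $s^\beta g_i$, with $R=\min(80,1/s)$; it vanishes if $R<20$. Each radius belongs to at most four of the intervals $[10s,80s]$. Hence $H_\mu(y_i)$ is at least a constant times the sum over scales of $s^\beta H_i$.

By Proposition 4.2 and Hölder's inequality over the cubes, scale $s$ contributes to the expectation in (4.3) an amount

$$
\lesssim s^\beta(s^{-d})^{2/d}n^{1-2/d}\le n^{1-\beta/d}.
$$

There are at most $CL$ scales, so (4.3) is at most $r_n$.

Since $f(\hat\mu)-f(\nu)\le(P-P_n)h_{\hat\mu}+\tau$, letting $\tau'\to0$ proves the theorem. If $\nu$ is a minimiser, then also $f_n(\nu)-f_n(\hat\mu)\le(P-P_n)h_{\hat\mu}$. Letting $\tau\to0$ proves the first claim of the corollary. The second follows from the central limit theorem for $f_n(\nu)$. □

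## 5. Balls of small mass

Put $p=(d-1)/2$. Call a ball *admissible* if its centre lies in $Q$ and its radius in $[10,80]$. Points of a configuration are counted with multiplicity. The next lemma removes the dependence on the total mass. It combines the approximation argument of Dudley (1974) with the peeling of Agarwal *et al.* (2008).

**Lemma 5.1.** *Let $0<\delta\le1$ and let $K\ge1$ be an integer. Every finite configuration $Z$ has a part $Z'\subset B_{81}(0)$ of at most $CK\delta^{-p}$ points with the following property. If an admissible ball $B_r(y)$ contains a point of $Z\setminus Z'$, then $B_{r+\delta}(y)$ contains at least $K$ points of $Z'$.*

**Proof:** Points outside $B_{81}(0)$ can be discarded, and we may assume that some points remain. First let $K=1$. If a point lies in $B_9(0)$, it belongs to every admissible ball, and we keep it alone.

Otherwise consider a facet of $Q$, and let $\pi$ be the orthogonal projection onto the parallel linear hyperplane. For each $y$ in the facet choose a nearest point $z(y)\in Z$. Divide the facet into at most $C\delta^{-p}$ classes, on each of which the values of $\pi(y+z(y))$ have diameter at most $\sqrt\delta$. Keep $\tilde z=z(\tilde y)$ for one $\tilde y$ from each class. If $y$ belongs to that class and $z=z(y)$, then $|\tilde y-\tilde z|\le|\tilde y-z|$ implies

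$$
|y-\tilde z|^2-|y-z|^2\le2\langle y-\tilde y,z-\tilde z\rangle\le\tfrac12\,|\pi(y-\tilde y+z-\tilde z)|^2\le\delta/2 .
$$

These distances are at least 8. After treating all facets, we therefore have $\rho(\cdot,Z')\le\rho(\cdot,Z)+\delta$ on $\partial Q$. The segment from any $y\in Q$ to its nearest point of $Z$ crosses $\partial Q$, so the triangle inequality extends the bound to $Q$.

For general $K$, remove the points just selected and repeat, for $K$ rounds in all. If a ball contains a point that is never selected, every round contributes a point to the enlarged ball. □

For $V\subset\mathbb R^m$, let $\mathcal H(V,\gamma)$ be the logarithm of its covering number at radius $\gamma$ in the maximum norm. In the setting of Proposition 4.2, let $T_i(Z)$ be the distance from $y_i$ to its $K$th nearest point of $Z$, truncated to $[10,R]$. It equals $R$ if there is no such point. Let $\mathcal T_K$ be the set of all vectors $T(Z)$.

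**Lemma 5.2.** *Let $0<\delta,\gamma\le1$.*

(i) *$\mathcal H(\mathcal T_K,\delta)\le CK\delta^{-p}\log(2/\delta)$.*

(ii) *Fix at most $n$ admissible balls $B_{r_i}(y_i)$. Let $V$ consist of the vectors $(\mu(B_{r_i}(y_i)))_i$ for finite measures satisfying $\mu(B_{r_i+\delta}(y_i))\le10L$ for all $i$. Then $\mathcal H(V,\gamma)\lesssim\delta^{-p}\gamma^{-2}$.*

**Proof:** Lemma 5.1 gives $T_i(Z)\le T_i(Z')\le T_i(Z)+\delta$. Moving the points of $Z'$ to a $\delta$-net of $B_{81}(0)$ costs another $\delta$. Counting the resulting configurations, with $\delta/2$ in place of $\delta$, proves (i).

For (ii) we use Maurey's sampling argument. Let $Z$ be Poisson with intensity $M\mu$, where $M=\lceil66L^2\gamma^{-2}\rceil$. For a ball $B$ of mass at most $10L$, Bernstein's inequality gives

$$
\mathbf P\{|Z(B)/M-\mu(B)|>\gamma\}\le2\exp\{-\gamma^2M/(22L)\}\le2n^{-3}.
$$

Thus some realisation approximates the masses of all the given and enlarged balls within $\gamma$. Each enlarged ball then has fewer than $K=12LM$ points. By Lemma 5.1, the counts in the given balls equal those of a configuration of at most $CK\delta^{-p}$ points.

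The map $x\mapsto(x,|x|^2)$ turns balls into half-spaces, so a point has at most $Cn^{d+1}$ possible patterns of membership. The logarithm of the number of count vectors is therefore at most $CKL\delta^{-p}$. □

We use Dudley's entropy bound in its truncated form (see Srebro *et al.* 2010). For $V\subset[-1,1]^m$ and $0<\gamma_0\le1$,

$$
\mathbf E\sup_{v\in V}\sum_i\sigma_iv_i\le Cm\gamma_0+C\sqrt m\int_{\gamma_0}^1\sqrt{\mathcal H(V,\gamma)}\,d\gamma . \tag{5.1}
$$

The second inequality below is a version of the bound for smooth non-negative losses in the same paper.

**Lemma 5.3.** *Let $V\subset[-1,1]^m$, $m\le n$, satisfy $\mathcal H(V,\gamma)\le D\gamma^{-2}$ for $1/n\le\gamma\le1$, where $D\ge1$. Then, for $0<\vartheta\le1$,*

$$
\mathbf E\sup_V\sum_i\sigma_iv_i\lesssim\sqrt{mD},\qquad
\mathbf E\sup_V\sum_i(\sigma_i-\vartheta)v_i^2\lesssim D/\vartheta .
$$

**Proof:** The first bound is (5.1) with $\gamma_0=1/n$.

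For the second, replace $v$ by $|v|$. Put $\gamma_j=2^{-j}$ for $0\le j\le J$, where $1/n\le\gamma_J<2/n$. By lowering the points of a $\gamma_j$-net and taking positive parts, obtain approximations with $(v-2\gamma_j)_+\le v^{(j)}\le v$ and $v^{(0)}=0$.

The increments $\Delta^{(j)}=(v^{(j)})^2-(v^{(j-1)})^2$ take at most $\exp(2D\gamma_j^{-2})$ values, and $|\Delta^{(j)}|^2\le64\gamma_j^2\sum v_i^2$. For a finite set $\mathcal A$ and $t>0$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$
\mathbf E\max_{\Delta\in\mathcal A}\Big(\langle\sigma,\Delta\rangle-\frac t2|\Delta|^2\Big)\le\frac{\log|\mathcal A|}t .
$$

Apply this with $t=\vartheta/(32J\gamma_j^2)$ and sum over $j$, obtaining $64DJ^2/\vartheta$. The remainder $v^2-(v^{(J)})^2$ contributes at most $4n\gamma_J\le8$. □

After rescaling, the lemma also applies to vectors whose entries are $\lesssim1$ in absolute value.

## 6. A wave estimate

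In this section $d\in\{2,3\}$. The first lemma is a form of the familiar low-rank approximation of the Helmholtz kernel (see Engquist and Zhao 2018). A related passage from radii to frequencies appears in the work of Liu (2019) on pinned distances.

**Lemma 6.1.** *For $\omega\in\mathbb R$ and $0<\varepsilon<1/3$ there is a complex linear space $E_\omega$ of functions on $B_1(0)$ with*

$$
\dim E_\omega\le C(1+|\omega|)^{d-1}\big(\log(1/\varepsilon)\big)^C,
$$

*such that each function $y\mapsto e^{\mathrm i\omega|x-y|}$, $10\le|x|\le81$, is within $\varepsilon$ of $E_\omega$ in the uniform norm.*

**Proof:** For complex $y$ with $|y|\le2$, the sum $\sum_j(x_j-y_j)^2$ differs from $|x|^2$ by at most $0.44|x|^2$. Its square root $t(y)$ is therefore holomorphic, with $7\le|t|\le100$ and $|\arg t|\le\pi/4$. A holomorphic function bounded by $C$ on this complex ball is approximated within $\varepsilon$ on $B_1(0)$ by its Taylor polynomial of degree $C\log(1/\varepsilon)$. This settles $|\omega|\le1$. By conjugation it remains to consider $\omega\ge1$.

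The equation $\Delta W+\omega^2W=0$ has, away from the origin, the radial solution $W(t)=e^{\mathrm i\omega t}t^{-p}\alpha(\omega t)$. Here $\alpha=1$ for $d=3$. For $d=2$, Hankel's integral (Watson 1944, Section 6.12) gives

$$
\alpha(z)=\int_0^\infty e^{-u}u^{-1/2}\Big(1+\frac{\mathrm iu}{2z}\Big)^{-1/2}du .
$$

If $|z|\ge1$ and $|\arg z|\le\pi/4$, the expression in brackets has modulus in $[2^{-1/2},1+u/2]$ and argument in $[0,3\pi/4]$. Hence $c\le|\alpha(z)|\le C$. The factor $t(y)^p/\alpha(\omega t(y))$ can thus be approximated by polynomials as above.

The function $W(|x-y|)$ is a bounded solution of the Helmholtz equation on $B_2(0)$. Expand it in spherical harmonics. The component of degree $l$ has radial factor

$$
q_l(r)=r^l\prod_j\big(1-\omega^2r^2/\xi_j^2\big),
$$

where $\xi_j$ are the positive zeros of the Bessel function $J_{l+d/2-1}$. They satisfy $\xi_j>l$ and $\sum\xi_j^{-2}=1/(4l+2d)$ (Watson 1944, Chapter 15).

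For $l\ge4\omega$ it follows that $|q_l|\le1$ on $[0,1]$ and $q_l(2)\ge2^le^{-l/8}\ge e^{l/2}$. The component of degree $l$ is at most $Cl$ on the sphere of radius 2, and hence at most $Cle^{-l/2}$ on $B_1(0)$. We may therefore stop at degree $l_0=\lceil4\omega+C\log(1/\varepsilon)\rceil$, which leaves a space of dimension at most $Cl_0^{d-1}$. Take $E_\omega$ to be the span of its products with the polynomials above. □

The next lemma is a matrix form of the fact that conditional entropies decrease along a stationary sequence (Cover and Thomas 2006, Section 4.2).

**Lemma 6.2.** *Let $\Theta$ be unitary and $A$ positive semidefinite on a finite-dimensional space. For $\lambda>0$, put $S_j=\lambda I+\sum_{l=0}^{j-1}\Theta^{-l}A\Theta^l$. Then*

$$
\operatorname{tr}(AS_M^{-1})\le M^{-1}\log\det(S_M/\lambda).
$$

**Proof:** For $1\le j\le M$ we have $S_j\le S_M$ and $S_j-A=\Theta^{-1}S_{j-1}\Theta$. Hence

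$$
\operatorname{tr}(AS_M^{-1})\le\operatorname{tr}(AS_j^{-1})\le-\log\det\big(I-S_j^{-1/2}AS_j^{-1/2}\big)=\log\det S_j-\log\det S_{j-1}.
$$

Sum over $j$. □

**Proposition 6.3.** *Let $1/\delta\le4n$ be a positive integer. For $i\le m\le n$, let $y_i\in Q$ and $u_i\in[20,80]$, and let $\psi_i$ be real, smooth at scale $\delta$ and supported in $[u_i-240\delta,u_i]\cap[20,80]$. There is a real symmetric matrix $\Pi$ with $0\le\Pi\le I$ and $\operatorname{tr}\Pi\lesssim\delta^{1-d}$ such that*

$$
\sum_i\Big(\sigma_i\int\psi_iz_i\,dr-\vartheta\int_{10}^{u_i}z_i^2\,dr\Big)\le\frac{C\delta}\vartheta\,\sigma^\top\Pi\sigma+C . \tag{6.1}
$$

*This holds for all signs $\sigma$, all $\vartheta\in(0,1]$ and all $z_i(r)=\eta(B_r(y_i))$, where $\eta$ is a signed measure with total variation at most $12n^2$.*

**Proof:** Put $M=1/\delta$ and $\Psi_i(t)=\int_t^\infty\psi_i$. For $0\le l<M$ define

$$
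\Lambda_{il}=\int\psi_i(r+l\delta)z_i(r)\,dr=\int\Psi_i(|x-y_i|+l\delta)\,\eta(dx).
$$

The shifted supports lie in $[19,u_i]$ and have bounded overlap. By the Cauchy–Schwarz inequality,

$$
\sum_l\Lambda_{il}^2\le C\delta\int_{10}^{u_i}z_i^2\,dr . \tag{6.2}
$$

We approximate the arrays $\Lambda$ in a space on which the shift in $l$ acts unitarily. The integrand $\Psi_i(|x-y_i|+l\delta)$ equals $\Psi_i(0)$ if $|x|<10$ and vanishes if $|x|>81$. For other $x$ its argument lies in $[9,83]$, where $\Psi_i(t)$ agrees with $\chi(8-t)\Psi_i(t)$.

Expand the latter function on $[0,100]$ as $\sum_\omega c_i(\omega)e^{\mathrm i\omega t}$, with $\omega\in(\pi/50)\mathbb Z$. Repeated integration by parts gives $|c_i(\omega)|\le C\exp(-c\sqrt{\delta|\omega|})$. Thus keeping only $|\omega|\le CL^2/\delta$ causes an error of at most $n^{-6}/2$. Apply Lemma 6.1 to each retained frequency, with $\varepsilon$ a sufficiently high power of $1/n$.

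Let

$$
V_\omega=\{(c_i(\omega)e(y_i))_i:\ e\in E_\omega\}\subset\mathbb C^m,
$$

and enlarge $V_0$ by the vector $(\Psi_i(0))_i$. The external orthogonal sum $\mathcal V$ of these spaces has dimension $\lesssim\delta^{-d}$. Let $\Theta$ multiply its component $\omega$ by $e^{\mathrm i\omega\delta}$, and let $\Gamma:\mathcal V\to\mathbb C^m$ add the components.

For a unit point mass $\eta$ we have constructed $v\in\mathcal V$, of norm at most $n^C$, with $|\Lambda_{il}-(\Gamma\Theta^lv)_i|\le n^{-6}$. By Carathéodory's theorem, the array of a general $\eta$ is a finite combination of such arrays, with absolute coefficients summing to at most $12n^2$. So there is always $v\in\mathcal V$ with

$$
|v|\le N=n^C,\qquad|\Lambda_{il}-(\Gamma\Theta^lv)_i|\le12n^{-4}. \tag{6.3}
$$

Define $S=S_M$ as in Lemma 6.2, with $A=\Gamma^*\Gamma$ and $\lambda=1/(nN^2)$. By (6.2) and (6.3), the left-hand side of (6.1) is at most

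$$
\operatorname{Re}\langle\sigma,\Gamma v\rangle-\frac{c\vartheta}\delta\langle v,Sv\rangle+C\le\frac{C\delta}\vartheta\,\sigma^\top\Gamma S^{-1}\Gamma^*\sigma+C .
$$

Take $\Pi=\operatorname{Re}(\Gamma S^{-1}\Gamma^*)$. Since $S\ge\Gamma^*\Gamma$, we have $0\le\Pi\le I$. The eigenvalues of $S/\lambda$ are at most $n^C$, so Lemma 6.2 gives

$$
\operatorname{tr}\Pi\le CL\,M^{-1}\dim\mathcal V\lesssim\delta^{1-d}.\qquad\square
$$

We shall use this estimate for many choices of $(\psi_i)$ at once. If $0\le\Pi\le I$ and $\xi$ is a standard Gaussian vector independent of $\sigma$, then

$$
\mathbf Ee^{\sigma^\top\Pi\sigma/4}=\mathbf Ee^{\langle\xi,\Pi^{1/2}\sigma\rangle/\sqrt2}\le\mathbf Ee^{\xi^\top\Pi\xi/4}=\det(I-\Pi/2)^{-1/2}\le e^{\operatorname{tr}\Pi/2}.
$$

For a finite family $\mathcal A$ of such matrices it follows that

$$
\mathbf E\max_{\Pi\in\mathcal A}\sigma^\top\Pi\sigma\le4\log|\mathcal A|+2\max_{\Pi\in\mathcal A}\operatorname{tr}\Pi . \tag{6.4}
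$$

## 7. Proof of the local inequality

We now prove Proposition 4.2. Since $\sigma$ takes finitely many values, it suffices to bound suprema over arbitrary finite families of measures. No question of measurability then arises when a supremum is moved inside an integral.

First let $d\ge4$. With $K=1$ we have $\int_0^Rw\,\Phi(F_i)=\mathbf E_\mu\int_0^{T_i(Z)}w$. Consequently

$$
\mathbf E\sup_\mu\sum_i\sigma_ig_i\le\mathbf E\sup_{T\in\mathcal T_1}\sum_i\sigma_i\int_0^{T_i}w\lesssim m^{1-2/d},
$$

by Lemma 5.2(i) and (5.1) with $\gamma_0=m^{-2/d}$. In the rest of the section $d\in\{2,3\}$, so that $p\le1$.

### 7.1. *Truncation*

For each $\mu$ we can choose $T\in\mathcal T_{4L}$ such that, for all $i$,

$$
F_i(r)\le10L\quad(10\le r<T_i),\qquad F_i(r)\ge L\quad(T_i\le r<R). \tag{7.1}
$$

To see this, take $T=T(Z)$ for a Poisson process $Z$ with intensity $\mu$. The first condition can fail at $i$ only if the smallest closed ball about $y_i$ of mass at least $10L$ contains fewer than $4L$ points. The second can fail only if the union of the balls about $y_i$ of mass less than $L$ contains at least $4L$ points. By Chernoff's bound, each event has probability at most $e^{-2L}\le n^{-2}$. Some realisation therefore avoids them all.

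Put $z_i=F_i-G_i$ and $b_i=-\Phi'(G_i)$, and define

$$
I_i=\int_0^{T_i}wb_iz_i,\qquad J_i=\int_0^{T_i}w\,\varphi(F_i,G_i),\qquad N_i=\int_{T_i}^Rw\,\Phi(G_i).
$$

By (7.1) and Lemma 4.1,

$$
g_i=-I_i+J_i-N_i+O(1/n),\qquad \int_{10}^{T_i}b_iz_i^2+J_i+N_i\lesssim H_i+1/n .
$$

Since the signs are symmetric, it suffices to prove the following whenever $0<\vartheta\le1$ and $1/\vartheta\lesssim1$:

$$
\mathbf E\sup_\mu\sum_i(\sigma_i-\vartheta)N_i\lesssim1,\qquad
\mathbf E\sup_\mu\sum_i(\sigma_i-\vartheta)J_i\lesssim1, \tag{7.2}
$$

$$
\mathbf E\sup_\mu\sum_i\Big(\sigma_iI_i-\vartheta\int_{10}^{T_i}b_iz_i^2\Big)\lesssim m^{1-2/d}. \tag{7.3}
$$

Let $\delta_j=4^{-j}$ for $1\le j\le j_*$, where $1/(4n)<\delta_{j_*}\le1/n$. By Lemma 5.2(i), there are approximations $T^{(j)}$ with

$$
T_i-2\delta_j\le T_i^{(j)}\le T_i-\delta_j, \tag{7.4}
$$

taken from a fixed set whose log-cardinality is $\lesssim\delta_j^{-p}$. Put $T^{(0)}=0$. Then $0\le T_i^{(j)}-T_i^{(j-1)}\le320\delta_j$.

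### 7.2. *The non-negative terms*

Each $N_i$ is a bounded Lipschitz function of $T_i$. For $\gamma\ge1/n$, the vectors $(\sqrt{N_i})$ therefore have entropy $\lesssim\gamma^{-2p}\le\gamma^{-2}$ at radius $\gamma$. Lemma 5.3 gives the first bound in (7.2).

The integrand of $J_i$ is at most $CL$. Up to an error of $CL/n$,

$$
J_i=\sum_j\int_0^{320\delta_j}v_{ij}(t)^2\,dt .
$$

Here $v_{ij}(t)$ is the value of $\sqrt{w\,\varphi(F_i,G_i)}$ at $r_i=T_i^{(j)}-t$ if $r_i>\max(20,T_i^{(j-1)})$, and is zero otherwise.

Fix $j$, $t>0$ and the pair $(T^{(j-1)},T^{(j)})$. The relevant radii are then fixed and satisfy $r_i+\delta_j<T_i$. By (7.1), Lemma 5.2(ii) and Lemma 4.1(iii), the vectors $(v_{ij}(t))_i$ have entropy $\lesssim\delta_j^{-p}\gamma^{-2}$. Taking the union over all pairs preserves this bound. Lemma 5.3 gives

$$
\mathbf E\sup_\mu\sum_i(\sigma_i-\vartheta)v_{ij}(t)^2\lesssim\delta_j^{-p}.
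$$

Integration in $t$ and summation over $j$ yield $\sum_j\delta_j^{1-p}\lesssim1$. This proves (7.2).

### 7.3. *The linear term*

The function $b_i$ is non-increasing and does not depend on $\mu$. Write

$$
b_i(r)=\int_0^1\mathbf 1\{b_i(r)>u\}\,du .
$$

Since $b_i\le e^{-G_i/2}$, and $|z_i|\le G_i+10L$ on $[10,T_i)$, the levels $u\le e^{-L}$ contribute at most $CL/n$ to $|I_i|$.

Fix $u>e^{-L}$. Let $t_i=\sup\{r:b_i(r)>u\}$, with $t_i=0$ if this set is empty, and put $U_i=\max(10,\min(T_i,t_i))$. Then

$$
F_i\le10L,\qquad G_i\le2L\qquad\text{on }[10,U_i). \tag{7.5}
$$

It is enough to bound, uniformly in $u$,

$$
\mathbf E\sup_\mu\sum_i\Big(\sigma_i\int_0^{U_i}wz_i-\vartheta\int_{10}^{U_i}z_i^2\Big).
$$

The vector $U$ is a 1-Lipschitz function of $T$. It therefore has approximations $U^{(j)}$ satisfying the analogue of (7.4), with the same bound on their number. Put

$$
\chi_{i0}=0,\qquad\chi_{ij}(r)=\chi\big((r-U_i^{(j)})/\delta_j\big),\qquad\psi_{ij}=w\,(\chi_{ij}-\chi_{i,j-1}).
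$$

The function $\psi_{ij}$ is smooth at scale $\delta_j$ and is supported in $[U_i^{(j)}-240\delta_j,U_i^{(j)}]\cap[20,80]$. By (7.5), the sum $\sum_j\int\psi_{ij}z_i$ differs from $\int_0^{U_i}wz_i$ by at most $CL/n$. With $\vartheta'=\vartheta/j_*$, it remains to estimate

$$
\mathcal E_j=\mathbf E\sup_\mu\sum_i\Big(\sigma_i\int\psi_{ij}z_i-\vartheta'\int_{10}^{U_i}z_i^2\Big).
$$

Fix the pair $(U^{(j-1)},U^{(j)})$ and put $u_i=U_i^{(j)}$. Indices with $u_i\le20$ have $\psi_{ij}=0$ and can be dropped. Let $\eta$ be the restriction of $\mu-\nu$ to the union of the remaining balls $B_{u_i}(y_i)$. Then $\eta(B_r(y_i))=z_i(r)$ for $r\le u_i$. By (7.5), the total variation of $\eta$ is at most $12Ln\le12n^2$.

Proposition 6.3 now applies, with a matrix depending only on the pair. Using (6.4) over all pairs, we obtain

$$
\mathcal E_j\lesssim\delta_j\big(\delta_j^{-p}+\delta_j^{1-d}\big)+1\lesssim\delta_j^{2-d}. \tag{7.6}
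$$

For $d=2$, summation over $j$ proves (7.3).

For $d=3$ we need a second estimate. Drop the negative term and write

$$
\int\psi_{ij}z_i=\int_0^{240\delta_j}(\psi_{ij}z_i)\big(U_i^{(j)}-t\big)\,dt .
$$

As in Section 7.2, for fixed $t$ the vectors under the integral have entries $\lesssim1$ and entropy $\lesssim\delta_j^{-1}\gamma^{-2}$. The first part of Lemma 5.3 gives $\mathcal E_j\lesssim\sqrt{\delta_jm}$. Together with (7.6), this yields

$$
\mathcal E_j\lesssim\min\big(\delta_j^{-1},\sqrt{\delta_jm}\,\big)\le m^{1/3}.
$$

Summation over $j$ proves (7.3) and completes the proof of Proposition 4.2. □

## 8. The lower bound

**Proof of Theorem 2.2:** Let $\xi_1,\dots,\xi_{2n}$ be independent and uniform in $X$, and let $P$ give mass $1/(2n)$ to each. Generate the sample by drawing $n$ indices. At least $n$ of the points are not drawn. Given the indices and the sample, these points remain uniform in $X$.

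For any $\mu$ of mass $a$ and a uniform point $\xi$, we have $\mathbf E\mu(B_r(\xi))\le Car^d$. Since $\Phi(s)\ge1-s$, integrating (2.1) over $r\le ca^{-1/d}$ gives $\mathbf E\ell_\mu(\xi)\ge ca^{-\beta/d}$. Every estimator therefore satisfies

$$
\mathbf Ef(\hat\mu)\ge c\,(An)^{-\beta/d}.
$$

Now take $\mu=A\sum_j\delta_{\xi_j}\in\mathcal C$. For $r\le1$, each other point lies in $B_r(\xi_1)$ with conditional probability at least $cr^d$. Using $\Phi(s)\le e^{-s}$ and $A\ge1$, we obtain

$$
\mathbf E\inf_{\mathcal C}f\le e^{-A}\int_0^1e^{-cnr^d}\beta r^{\beta-1}dr\le Ce^{-A}n^{-\beta/d}.
$$

The constants do not depend on $A$. For a sufficiently large fixed $A$, the second bound is at most half of the first. The excess risk averaged over $P$, and hence its supremum, is then at least $cn^{-\beta/d}$. □

## 9. Steepest descent

Let $\mathcal C\subset\mathbb M_k$ be given by $\mu(X)=a$ and finitely many linear equality constraints with continuous integrands. The following procedure uses the steepest directions of Molchanov and Zuyev (2002, Section 4) with prescribed step sizes. Here $\|\eta\|$ denotes total variation and $Df_n(\mu)[\eta]$ the directional derivative.

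**Procedure** `descent`

*Data.* A measure $\mu_0\in\mathcal C$ and a number of steps $t\ge1$.

*Step 0.* Set $j\leftarrow0$.

*Step 1.* Choose $\eta$ minimising $Df_n(\mu_j)[\eta]$ subject to $\mu_j+\eta\in\mathcal C$ and $\|\eta\|\le4a/(j+2)$.

*Step 2.* Set $\mu_{j+1}\leftarrow\mu_j+\eta$ and $j\leftarrow j+1$. If $j<t$, return to Step 1. Otherwise output $\mu_t$.

**Corollary 9.1.** *If Step 1 is solved exactly, then for every $P$ on $X$*

$$
\mathbf Ef(\mu_t)-\inf_{\mathcal C}f\le r_n+\frac{6a^2}{t+2}.
$$

**Proof:** We use the usual conditional gradient recursion (Dunn and Harshbarger 1978). An increment of total mass zero satisfies $|\eta(B)|\le\|\eta\|/2$. Since $\Phi''\le1$,

$$
f_n(\mu+\eta)\le f_n(\mu)+Df_n(\mu)[\eta]+\|\eta\|^2/8 .
$$

Put $\gamma=2/(j+2)$ and $e_j=f_n(\mu_j)-\inf_{\mathcal C}f_n$. For every $\nu\in\mathcal C$, the increment $\gamma(\nu-\mu_j)$ is allowed in Step 1. Convexity therefore gives

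$$
e_{j+1}\le(1-\gamma)e_j+a^2\gamma^2/2 .
$$

By induction $e_t\le2a^2/(t+2)$, and Theorem 2.1 applies. □

For planar P-means, $\lceil a^2n\rceil$ steepest descent steps thus give an expected risk within $C(\log n)^C/n$ of the population optimum, for every distribution on $X$.
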